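\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Pphi}{\mathcal{P}_\phi}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\bar\phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
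\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}

\title{Private Stochastic Convex Optimization\\ Under an Arbitrary Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) stochastic convex optimization (SCO) when the stochastic gradients satisfy $\E\,\phi(\nabla f(w,x))\le 1$ for an \emph{arbitrary} even function $\phi\ge0$ vanishing at the origin. Lipschitz losses, sparse gradients, and $k$-th moment bounds in any norm are special cases. Optimal rates are known for a few choices of $\phi$, each through its own analysis.

First, we show that for every $\phi$, \emph{DP SCO is equivalent to DP mean estimation}. The two minimax rates agree up to logarithmic factors that do not involve the dimension, and a polynomial change in $\delta$. The upper bound is an efficient black-box reduction. It accepts any private mean estimator, however biased, and needs no smoothness.

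Second, we compute this common rate, up to logarithms, whenever $\phi$ grows at least quadratically and $\eps n\ge d$. It is determined by the Euclidean balls that fit inside projections of polytopes with few vertices. This settles the rate for $k$-th moment bounds, $k\ge2$, in \emph{every norm}. For $\ell_q$ norms it reveals a phase transition at $q=2k/(k+1)$. The lower bound comes from a volumetric form of the fingerprinting method, which needs no control on the covariance of the hard distributions.
\end{abstract}

\section{Introduction}
Differential privacy \cite{DMNS06} limits what a trained model can reveal about any one training example. Its statistical cost is most often studied through \emph{stochastic convex optimization} (SCO). The learner receives $n$ independent samples from an unknown distribution $\mathcal D$ and must privately approximate
\begin{equation}\label{eq:sco}
F^*=\min_{w\in\WW}\big\{F(w):=\E_{x\sim\mathcal D}f(w,x)\big\},
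\end{equation}
where $\WW\subset\RR^d$ is convex and each $f(\cdot,x)$ is convex. The \emph{excess risk} of an algorithm $\Al$ is $\E F(\Al(X))-F^*$, where $X$ is the sample.

For uniformly Lipschitz losses the optimal excess risk is known \cite{BST14,BFTT19,FKT20}, but rare outliers can make the Lipschitz parameter enormous. Following \cite{WXDX20,KLZ22}, Lowy and Razaviyayn \cite{LR22} replaced it by the $k$-th moment of the Euclidean norm of the gradient and asked for the minimax rate. Asi, Liu and Tian \cite{ALT24} found it: up to scaling and logarithms, it is $n^{-1/2}+(\sqrt d/(\eps n))^{1-1/k}$.

A Euclidean moment bound discards all information about the shape of the outliers, and this can cost a power of the dimension (Example~\ref{ex:words}). So far, each new assumption on the gradients has needed a new analysis. The results nevertheless follow a pattern, which is explicit in \cite{LR22}: the algorithms call a private mean estimator, and the hard instances are mean estimation problems. This suggests two questions.
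\begin{itemize}
\item Question I: Is there a moment condition under which private convex optimization is substantially harder than privately estimating one mean?
\item Question II: How does the minimax rate depend on the moment condition?
\end{itemize}
We answer Question I in the negative, for all $n$ and $d$. We answer Question II for every condition that grows at least like a second moment, once $\eps n\ge d$.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $\Pi_K$ for projection onto a closed convex set $K$, $\clip_c=\Pi_{cB}$, and $\rad(K)=\sup_{z\in K}\|z\|$. The domain $\WW$ is compact and convex with diameter $D$. Throughout, $n\ge4$, $\eps\in(0,1]$, $\delta\in(0,1)$, and
\[
L=\ln(n/\delta),\qquad l=\lceil 40\ln n\rceil,\qquad L_d=\log_2(2d).
\]
The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Theta$ also hide fixed powers of $L$ and $L_d$. No hidden factor depends on the moment condition.

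A \emph{moment function} is an even Borel function $\phi:\RR^d\to[0,\infty]$ with $\phi(0)=0$. Let $\Pphi$ be the set of distributions $Q$ with $\E_Q\phi\le1$. Put $\bphi=\max\{1,\phi\}$ and
\begin{equation}\label{eq:sigma}
\sigma_n=\sup_{z:\,\phi(z)<\infty}\ \frac{\|z\|}{\max\{\bphi(z),\sqrt{n\bphi(z)}\}}.
\end{equation}
This is the non-private rate. We assume it is finite, since otherwise the two-point argument in Lemma~\ref{lem:stat} makes all risks below infinite. Every $Q\in\Pphi$ then has a mean $\nu_Q$.

\begin{assumption}\label{ass}
On an open convex set containing $\WW$, each $f(\cdot,x)$ is convex and each $f(w,\cdot)$ is integrable. For every $w\in\WW$ and every measurable choice of subgradients, $\E\,\phi(\nabla f(w,x))\le1$.
\end{assumption}

The bound is imposed separately at each $w$. For $\phi=\|\cdot\|^k$ it is therefore weaker than the bound on $\E\sup_w\|\nabla f(w,x)\|^k$ used for non-smooth losses in \cite{LR22,ALT24}. Taking $\phi=0$ on a symmetric set containing $0$ and $\phi=\infty$ elsewhere confines the gradients to that set.

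\begin{example}\label{ex:words}
Train a linear classifier with the hinge loss on word-count vectors. The $\ell_1$ norm of a gradient is at most the length of the document. If lengths have a bounded second moment, the Euclidean theory gives a privacy cost of order $d^{1/4}/\sqrt{\eps n}$. Our results with $\phi\propto\|\cdot\|_1^2$ give $\widetilde O(1/\sqrt{\eps n})$.
\end{example}

\begin{definition}[Differential privacy]
An algorithm $\Al$ is $(\eps,\delta)$-DP if $\PP(\Al(X)\in O)\le e^\eps\PP(\Al(X')\in O)+\delta$ for all events $O$ and all data sets $X,X'$ that differ in one entry.
\end{definition}

\begin{definition}[Minimax rates]
An estimator $\MM:(\RR^d)^n\to\RR^d$ is \emph{$\alpha$-accurate} if $\PP_{Z\sim Q^n}(\|\MM(Z)-\nu_Q\|>\alpha)\le1/8$ for all $Q\in\Pphi$. Let $\sM_\phi(n,\eps,\delta)$ be the infimum of the $\alpha$ for which an $\alpha$-accurate $(\eps,\delta)$-DP estimator exists. Let
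\[
\sR_\phi(n,\eps,\delta)=\sup_{\WW,f}\ \inf_{\Al}\ \sup_{\mathcal D}\ \big[\E F(\Al(X))-F^*\big],
\]
where $\WW$ has diameter $D$, $\Al$ is $(\eps,\delta)$-DP, and $\mathcal D$ satisfies Assumption~\ref{ass}.
\end{definition}

\subsection{Contributions and Related Work}

\noindent\textbf{\underline{Optimization Is Equivalent to Mean Estimation} (Sections~\ref{sec:lower} and \ref{sec:alg}):}

\begin{theorem}[See Theorems~\ref{thm:converse} and \ref{thm:reduction}]\label{thm:main1}
For every moment function $\phi$, in every dimension,
\[
\frac{D}{\ln^2 n}\,\sM_\phi(n,\eps,\delta)\ \lesssim\ \sR_\phi(n,\eps,\delta)\ \lesssim\ DL^4\,\sM_\phi(n,\eps,\delta/n^5).
\]
\end{theorem}

The reduction uses the estimator only as a subroutine. It also gives excess risk $\lesssim L^8\sM_\phi^2/\mu$ when $F$ is $\mu$-strongly convex.

Gradient methods with a generic mean oracle were analyzed in \cite{KLZ22,LR22}. They divide the data or the privacy budget among the iterations, and so inherit the bias of a much weaker estimator. In general this loses a polynomial factor. The later optimal results are specific to one condition: Euclidean moments \cite{ALT24}, including under pure and user-level privacy \cite{Low26a,Low26b}; the setting of \cite{ZWL24}, where the lower bound of \cite{KLZ22} is matched; and bounded sparse gradients \cite{GGKKM24}.

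The closest technique is that of Ghazi et al.\ \cite{GGKKM24}. For empirical risk minimization, they debias their sparse estimator by combining the randomized telescoping of \cite{BG15} with amplification by subsampling. We use the same idea, with two changes that make it work for an unknown estimator and unbounded gradients. We \emph{dilute} the data with zeros instead of shrinking the batch, and we \emph{clip the telescoping increments}. The bias is then linear in the empirical $\phi$-moment, even on batches for which the estimator has no guarantee.

\medskip
\noindent\textbf{\underline{A Formula for the Minimax Rate} (Sections~\ref{sec:lower} and \ref{sec:est}):}
For a finite symmetric set $S\subset\RR^d$ with $|S|\ge2$ and for $1\le j\le d$, define
\begin{equation}\label{eq:bj}
b_j(S)=\max_{\dim E=j}\ \min_{u\in E,\ \|u\|=1}\ \max_{z\in S}\ip uz,
\qquad
\eta_j(S)=\frac{j}{\eps n\sqrt{\log_2|S|}}.
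\end{equation}
Thus $b_j(S)$ is the radius of the largest ball inside a $j$-dimensional orthogonal projection of $\conv S$. We will show that an $\eta_j(S)$ fraction of outliers drawn from $S$ is too small for a private algorithm to locate their mean within that ball. This turns out to be the only obstruction.

\begin{theorem}[See Theorems~\ref{thm:volume} and \ref{thm:estimator}]\label{thm:main2}
Let $\eps n\ge d$ and $\delta\le\eps/\sqrt d$. Suppose $\phi(tz)\le t^2\phi(z)$ for all $z$ and $0<t\le1$. Then
\[
\sR_\phi(n,\eps,\delta)=\widetilde\Theta\big(D(\sigma_n+\sG)\big),\qquad
\sG=\sup_{S,j}\Big\{\eta_j(S)\,b_j(S)\ :\ \eta_j(S)\max_{z\in S}\phi(z)\le1\Big\}.
\]
In particular, if $\phi=\|\cdot\|_K^k$ for $k\ge2$ and any norm with unit ball $K$, then
\[
\sR_\phi(n,\eps,\delta)=\widetilde\Theta\left(\frac{D\rad(K)}{\sqrt n}+\frac{D\,\Gamma_k(K)}{(\eps n)^{1-1/k}}\right),\qquad
\Gamma_k(K)=\sup_{S\subset K,\ j}\ b_j(S)\left(\frac{j}{\sqrt{\log_2|S|}}\right)^{1-1/k}.
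\]
\end{theorem}

Table~\ref{tab} evaluates the formula in a few cases. All its entries tend to $\sqrt d$ as $k\to\infty$. So for $\eps n\ge d$ these norms are equally hard when gradients are bounded, and only heavy tails separate them.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Norm with bounded $k$-th moment & Upper bound from \cite{ALT24} & Optimal coefficient $\Gamma_k$\\
\midrule
$\ell_q$, \ $1\le q\le 2k/(k+1)$ & $d^{1/2-1/(2k)}$ & $d^{1/2-1/k}$\\
$\ell_q$, \ $2k/(k+1)\le q\le2$ & $d^{1/2-1/(2k)}$ & $d^{1-1/q-1/(2k)}$\\
Nuclear norm, $\sqrt d\times\sqrt d$ matrices & $d^{1/2-1/(2k)}$ & $d^{1/2-3/(4k)}$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $D(\eps n)^{-(1-1/k)}$ in the excess risk for $\eps n\ge d$, omitting logarithms.}\label{tab}
\end{table}

For data in a bounded set $\mathcal U$, Nikolov, Talwar and Zhang \cite{NTZ13} characterize private mean estimation up to $\mathrm{polylog}(d)$ when the sample is large. For small samples they lose powers of $\log|\mathcal U|$, which for a discretized convex body are powers of $d$. B\l asiok et al.\ \cite{BBNS19} avoid this loss under concentrated DP, but leave a gap of $1/\alpha$ in the sample size needed for error $\alpha$. These results do not yield Theorem~\ref{thm:main2}: under a moment condition the rare outliers form a small sample, however large $n$ is.

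Our lower bound builds on fingerprinting \cite{BUV14} in its exponential-family form \cite{KMS22,LT25}. Lyu and Talwar \cite{LT25} control the divergence of the expected output, which requires a spectral bound on the tilted covariance in each application. We control its \emph{Jacobian determinant}, which requires no such bound.

\section{Private Mean Estimation Building Blocks}\label{sec:blocks}
Proofs for this section are in Appendix~\ref{app:blocks}. We first record the role of $\sigma_n$.

\begin{lemma}\label{lem:stat}
Let $Q\in\Pphi$ and let $\bar z$ be the average of $m\le n$ independent draws from $Q$. Then $\|\nu_Q\|\le2\sqrt n\,\sigma_n$ and $\E\|\bar z-\nu_Q\|\le6\sigma_n\sqrt{n/m}$. If an $\alpha$-accurate estimator exists, then $\sigma_n\le4\alpha$.
\end{lemma}

To boost confidence we use a standard device \cite{NY83}. Let $\texttt{Agg}(y_1,\dots,y_l)$ be the $y_i$ at which the smallest ball containing more than half of the points can be centered.

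\begin{lemma}\label{lem:agg}
If $y_1,\dots,y_l$ are independent and each is within $r$ of $y$ with probability at least $3/4$, then $\textup{\texttt{Agg}}(y_1,\dots,y_l)$ is within $3r$ of $y$ with probability at least $1-n^{-5}$.
\end{lemma}

Now fix an $\alpha$-accurate $(\eps,\delta_0)$-DP estimator $\MM$. For a batch $Z=(z_1,\dots,z_m)$, write $\bar z=\frac1m\sum_iz_i$ and $\hat\phi=\frac1m\sum_i\bphi(z_i)$. Algorithm~\ref{alg:dilute} gives up accuracy in exchange for stronger privacy and tolerance of a larger $\hat\phi$.

\begin{algorithm}[ht]
\caption{$\texttt{Dilute}(Z;\eta)$}\label{alg:dilute}
\begin{algorithmic}[1]
\FOR{$s=1,\dots,l$}
\STATE Fill $n$ slots independently: with probability $\eta$ use a uniformly chosen $z_i$, and otherwise use $0$.
\STATE Let $y_s$ be the output of $\MM$ on these $n$ vectors, divided by $\eta$.
\ENDFOR
\STATE \textbf{Output:} $\texttt{Agg}(y_1,\dots,y_l)$.
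\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dilute}
If $\eta\le m/n$, each $y_s$ is $(3\eps\eta n/m,\,41\delta_0)$-DP as a function of $Z$. If $\eta\hat\phi\le1$, the output is within $3\alpha/\eta$ of $\bar z$ with probability at least $1-n^{-5}$.
\end{lemma}

Next we combine several dilutions. Given $\eta_0\in(1/n,1]$, let $\eta_a=2^{-a}\eta_0$, and let $J$ be the least integer with $\eta_J\le1/n$. Put $Y_a=\texttt{Dilute}(Z;\eta_a)$ for $a<J$ and $Y_J=0$. With independent coins $\xi_a\sim\mathrm{Bernoulli}(4^{a-J})$, define
\begin{equation}\label{eq:G}
G(Z)=\sum_{a=0}^{J-1}4^{J-a}\,\xi_a\,\clip_{24\alpha/\eta_a}(Y_a-Y_{a+1}).
\end{equation}
Only the terms with $\xi_a=1$ are computed. The accurate levels, which cost the most privacy, are therefore rarely run.

\begin{lemma}\label{lem:multi}
For every fixed $Z$, we have $\|\E G\|\le48n\alpha$ and $\E\|G\|^2\le(J+1)4^J(24\alpha/\eta_0)^2$. If $\hat\phi\le n$, then $\|\E G-\bar z\|\lesssim\alpha(1/\eta_0+\hat\phi)$.
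\end{lemma}

\section{Excess Risk Lower Bounds}\label{sec:lower}
Proofs for this section are in Appendix~\ref{app:lower}. The first result gives the left inequality in Theorem~\ref{thm:main1}, already for linear losses.

\begin{theorem}\label{thm:converse}
Let $\WW=\frac D2B$ and $f(w,x)=-\ip wx$. Every $(\eps,\delta)$-DP algorithm has worst-case excess risk $\gtrsim D\,\sM_\phi(n,\eps,\delta)/\ln^2n$ over $\mathcal D\in\Pphi$.
\end{theorem}

A linear optimizer reveals only the direction of the mean. To recover the mean itself, we repeatedly recenter the data by mixing in synthetic samples.

\begin{remark}[Strongly convex losses]
Suppose $\phi$ is convex and lower semicontinuous. Take $\WW=\{w:\phi(2\mu w)\le1\}$ and $f(w,x)=\frac\mu2\|w\|^2-\frac12\ip wx$. By convexity, Assumption~\ref{ass} holds for all $Q\in\Pphi$, and $\nu_Q/(2\mu)\in\WW$. The excess loss at $w$ is $\|2\mu w-\nu_Q\|^2/(8\mu)$. By Markov's inequality, the minimax excess risk is at least $\sM_\phi^2/(64\mu)$.
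\end{remark}

It remains to bound $\sM_\phi$. With $p(S)=1/\max_{z\in S}\bphi(z)$, define
\[
\sG^-=\sup_{S,j}\ b_j(S)\min\{\eta_j(S),\,p(S)\},\qquad
\sG^+=\sup_{S,j}\ b_j(S)\min\Big\{\eta_j(S),\sqrt{\eta_j(S)p(S)}\Big\}.
\]

\begin{theorem}[Volumetric fingerprinting]\label{thm:volume}
For every $\phi$ and $n$, if $\delta\le\eps/\sqrt d$, then $\sM_\phi(n,\eps,\delta)\ge\sG^-/64$.
\end{theorem}

The proof parametrizes the exponential tilts of $S$ by their projected mean $u$. For an accurate estimator, the expected output $\Psi(u)$ is close to $u$, so its image covers a ball. Privacy bounds $|\det\nabla\Psi|$ by a small multiple of $\det\Sigma(u)^{-1/2}$, where $\Sigma(u)$ is the tilted covariance. We cannot control $\Sigma(u)$ at any given point. However, $\int\det\Sigma(u)^{-1}du$ is the volume of the set of natural parameters, and that set is small when $S$ has few points.

\section{A Black-Box Algorithm for (Strongly) Convex Losses}\label{sec:alg}
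Let $\MM$ be $\alpha$-accurate and $(\eps,\delta/n^5)$-DP. Set
\begin{equation}\label{eq:params}
m=\Big\lfloor\frac n{l^2}\Big\rfloor,\qquad \eta_0=\frac{m}{20\,n\,l\sqrt L},\qquad T=4^J,\qquad \beta=\frac{\sqrt l\,\alpha}{\eta_0},\qquad A=C_1\beta,
\end{equation}
with $J$ as in \eqref{eq:G}. The absolute constants $C_1$ and $C_2$ (used below) are fixed in Appendix~\ref{app:alg}.

\begin{algorithm}[ht]
\caption{$\texttt{Prox}(x_1,\dots,x_m;\,v,\Delta)$}\label{alg:prox}
\begin{algorithmic}[1]
\STATE Set $\VV=\WW\cap(v+\Delta B)$, $\lambda=A/\Delta$, $\tau=\Delta/(\beta T)$, and $w_1=v$.
\STATE Draw the coins $\xi_{t,a}$ for $T$ evaluations of \eqref{eq:G}. If $\sum_{t,a}4^{-a}\xi_{t,a}>3l$, stop and output $v$.
\FOR{$t=1,\dots,T$}
\STATE $G_t=G\big(\nabla f(w_t,x_1),\dots,\nabla f(w_t,x_m)\big)$, using the coins $\xi_{t,\cdot}$.
\STATE $w_{t+1}=\Pi_\VV\big[w_t-\tau(G_t+\lambda(w_t-v))\big]$.
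\ENDFOR
\STATE \textbf{Output:} $\bar w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Localized Multilevel Subgradient Method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Fix $v_0\in\WW$. If $n\le C_2L^8$, stop and output $v_0$.
\FOR{$s=0,\dots,l-1$}
\STATE Run $\texttt{Prox}(\,\cdot\,;v_s,2^{-s}D)$ on $l$ disjoint, previously unused batches of $m$ samples.
\STATE Let $v_{s+1}$ be $\texttt{Agg}$ of the $l$ outputs.
\ENDFOR
\STATE \textbf{Output:} $v_l$.
\end{algorithmic}
\end{algorithm}

Three features of the method matter.
\begin{enumerate}
\item \emph{All levels cost the same.} In $T$ steps, level $a$ is used about $4^a$ times, with privacy parameter proportional to $2^{-a}$. So the whole run costs about as much privacy as one accurate estimate, up to logarithms.
\item \emph{Only the first moment of $\hat\phi$ is needed.} The bias in Lemma~\ref{lem:multi} is linear in $\hat\phi$, and on the small set $\VV$ it enters the error linearly. This avoids the squared bias that led to $2k$-th moments in \cite{LR22}. Privacy of the iterates then lets us apply Assumption~\ref{ass} at the data-dependent point $w_t$.
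\item \emph{Constant success probability suffices.} The outer loop is a version of the population-level localization of \cite{ALT24}, which descends from \cite{FKT20}. As in \cite{LR22}, the gradient of the regularizer is never passed to the estimator.
\end{enumerate}

\begin{theorem}\label{thm:reduction}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP. It uses $O(n^3)$ subgradient evaluations, projections, and calls to $\MM$. Under Assumption~\ref{ass},
\[
\E F(v_l)-F^*\lesssim L^4\alpha D.
\]
If $F$ is $\mu$-strongly convex on $\WW$, the same algorithm has excess risk $\lesssim L^8\alpha^2/\mu$.
\end{theorem}

The main step is the next proposition. Both results are proved in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:prox}
Let $n>C_2L^8$ and fix $v\in\WW$ and $\Delta>0$. Algorithm~\ref{alg:prox} is $(\eps,\delta/n^2)$-DP. Under Assumption~\ref{ass}, with probability at least $3/4$ its output is within $\Delta/12$ of
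$u=\arg\min_{w\in\VV}\{F(w)+\frac\lambda2\|w-v\|^2\}$.
\end{proposition}

\section{A Near-Optimal Estimator for General Moment Conditions}\label{sec:est}

\begin{theorem}\label{thm:estimator}
For every $\phi$ and $n$, we have $\sM_\phi(n,\eps,\delta)=\widetilde O(\sigma_n+\sG^+)$.
\end{theorem}

The estimator sorts the samples into dyadic shells of $\phi$ and splits each sample into pieces. It estimates the mean of each piece by the projection mechanism of \cite{NTZ13}. The splitting combines orthogonal decomposition, as in \cite{NTZ13}, with chaining, as in \cite{BBNS19}. The new point is that it can be chosen so that \emph{each piece is controlled by one of the hard instances} of Theorem~\ref{thm:volume}.

Let $\omega(Y)=\E\sup_{y\in Y}\ip gy$ be the Gaussian width, where $g$ is standard Gaussian. For a bounded symmetric set $\mathcal Z$, let $b_{j,h}(\mathcal Z)$ be the supremum of $b_j(S)$ over $S\subset\mathcal Z$ with $|S|\le2^h$, taken to be $0$ if there is no such $S$.

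\begin{proposition}\label{prop:split}
Let $\mathcal Z\subset\RR^d$ be a bounded symmetric Borel set. There are at most $L_d^2$ Borel maps $\psi:\mathcal Z\to\RR^d$ that sum to the identity and have the following property. For each $\psi$ there are $j\le d$ and $h\ge1$ such that $Y=\psi(\mathcal Z)\cup\{0\}$ and $b=b_{j,h}(\mathcal Z)$ satisfy
\[
\dim\spn Y\lesssim L_d\,j,\qquad \rad(Y)\lesssim L_d^{5/2}\,b\sqrt{j/h},\qquad \omega(Y)\lesssim L_d^2\,b\sqrt j.
\]
\end{proposition}

Appendix~\ref{app:est} proves these two results and verifies Table~\ref{tab}. We can now deduce the rate formula.

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Theorems~\ref{thm:main1}, \ref{thm:volume} and \ref{thm:estimator} and Lemma~\ref{lem:stat} place $\sR_\phi/D$ between $\sigma_n+\sG^-$ and $\sigma_n+\sG^+$, up to logarithms. Since $\eps n\ge d$, we always have $\eta_j(S)\le1$. So the constraint in $\sG$ says that $\eta_j(S)\le p(S)$, and $\sG\le\sG^-\le\sG^+$.

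Conversely, consider a pair $(S,j)$ with $0<p<\eta$, where $p=p(S)$ and $\eta=\eta_j(S)$. Let $t=\sqrt{p/\eta}$. Then $\phi\le t^2/p=1/\eta$ on $tS$. Hence $(tS,j)$ is feasible for $\sG$, with value $\eta t\,b_j(S)=\sqrt{\eta p}\,b_j(S)$. This shows $\sG^+\le\sG$.

For $\phi=\|\cdot\|_K^k$, the constraint reads $S\subset\eta_j(S)^{-1/k}K$. Rescaling $S$ gives $\sG=\Gamma_k(K)(\eps n)^{-(1-1/k)}$. Since $k\ge2$, the supremum in \eqref{eq:sigma} is attained on the boundary of $K$, so $\sigma_n=\rad(K)/\sqrt n$.
\end{proof}

\section{Concluding Remarks and Open Questions}
Under any single moment inequality, the rate of approximate-DP convex optimization can be read off from the corresponding mean estimation problem. Efficient estimators carry over as well. The estimator of Theorem~\ref{thm:estimator} is not claimed to be efficient for general $\phi$, and we have not optimized logarithms.

The equivalence holds for all sample sizes, but our geometric bounds $\sG^-$ and $\sG^+$ can differ when $\eps n<d$ or when $\phi$ grows slowly. The algorithm of \cite{LT25} for random query sets shows that $\sG^+$ is not always tight for small samples. We do not know whether $\sG^-$ is. Our results also leave open the equivalence under pure DP, for domains measured in a general norm, and for classes defined by infinitely many constraints, such as a moment bound in every direction.

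\appendix
\section*{Appendix}

\section{Details and Proofs for Section~\ref{sec:blocks}: Building Blocks}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
We have $\E_Q\bphi\le2$, and \eqref{eq:sigma} gives $\|z\|\le\sqrt n\,\sigma_n\bphi(z)$. This proves the first bound. For the second, \eqref{eq:sigma} gives
\begin{equation}\label{eq:split}
\|z\|^2\le n\sigma_n^2\bphi(z)\ \text{ if }\bphi(z)\le n,\qquad \|z\|\le\sigma_n\bphi(z)\ \text{ if }n<\bphi(z)<\infty.
\end{equation}
Split each sample accordingly. The first part contributes at most $\sqrt{2n\sigma_n^2/m}$, by its variance. The second contributes at most $4\sigma_n$, by the triangle inequality.

For the last claim, fix $z\ne0$ with $\phi(z)<\infty$. Let $p=1/\bphi(z)$ and $\gamma=\frac14\min\{1,(np)^{-1/2}\}$. Let $Q_\pm\in\Pphi$ put mass $p(1\pm\gamma)/2$ on $z$, mass $p(1\mp\gamma)/2$ on $-z$, and the rest on $0$. Their means are $\pm p\gamma z$, and
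\[
\mathrm{KL}(Q_+\|Q_-)=p\gamma\ln\tfrac{1+\gamma}{1-\gamma}\le3p\gamma^2\le\tfrac3{16n}.
\]
By Pinsker's inequality, $\mathrm{TV}(Q_+^n,Q_-^n)\le1/2$. An $\alpha$-accurate estimator with $\alpha<p\gamma\|z\|$ would force this distance to be at least $3/4$. Finally, $\sup_zp\gamma\|z\|=\sigma_n/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
By Hoeffding's inequality, more than half of the points are within $r$ of $y$, except with probability $e^{-l/8}\le n^{-5}$. The selected ball then has radius at most $2r$ and contains one of those points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
\textbf{Privacy:} This is amplification by sampling with replacement (cf.\ \cite{BNSV15}). Let $Z,Z'$ differ at index $i$, and put $\kappa=\eta n/m\le1$. Generate the slots in two stages. First fill each slot from its law conditioned on not selecting index $i$. Then, independently, overwrite each slot by the $i$-th vector with probability $\eta/m$. The number $K$ of overwritten slots is binomial with mean $\kappa$, and is independent of the first stage.

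Fix an event. Let $P$ and $P'$ be its probabilities under $Z$ and $Z'$, and let $P_0$ be its probability if the second stage is skipped. Group privacy gives
\[
P\le\E[e^{K\eps}]P_0+\E[Ke^{K\eps}]\delta_0,\qquad P'\ge\E[e^{-K\eps}]P_0-\kappa\delta_0.
\]
We have $\E e^{K\eps}\le e^{2\kappa\eps}$, $\E e^{-K\eps}\ge e^{-\kappa\eps}$ and $\E[Ke^{K\eps}]\le e^3\kappa$. Hence $P\le e^{3\kappa\eps}P'+2e^3\delta_0$, and $2e^3<41$.

\textbf{Accuracy:} The slots are i.i.d.\ from a law with mean $\eta\bar z$ and $\phi$-moment at most $\eta\hat\phi\le1$. So each $y_s$ is within $\alpha/\eta$ of $\bar z$ with probability at least $7/8$. Apply Lemma~\ref{lem:agg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
Imagine that all the $Y_a$ are computed, and let $e_a$ be the $a$-th clipped increment. Then $\sum_{a<a'}\|e_a\|\le24\alpha/\eta_{a'}$ for every $a'\le J$. Averaging over the coins gives
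\[
\E G=\E\sum_ae_a,\qquad \E\|G\|^2\le\E\Big\|\sum_ae_a\Big\|^2+\sum_a4^{J-a}\E\|e_a\|^2.
\]
Since $1/\eta_J<2n$, the first two claims follow.

Now let $\hat\phi\le n$, and let $a_*\le J$ be the least index with $\eta_{a_*}\hat\phi\le1$. Then $1/\eta_{a_*}\le\max\{1/\eta_0,2\hat\phi\}$. By \eqref{eq:sigma} and Lemma~\ref{lem:stat},
\[
\|Y_J-\bar z\|=\|\bar z\|\le\sigma_n(\hat\phi+n)\le8n\alpha\le8\alpha/\eta_J.
\]
By Lemma~\ref{lem:dilute}, with probability at least $1-Jn^{-5}$ we have $\|Y_a-\bar z\|\le8\alpha/\eta_a$ for all $a\ge a_*$. On this event, no increment with $a\ge a_*$ is changed by clipping, so these increments sum to $Y_{a_*}$. Therefore $\|\sum_ae_a-\bar z\|\le32\alpha/\eta_{a_*}$. Off this event the same norm is at most $56n\alpha$, which contributes $O(\alpha)$ to the expectation.
\end{proof}

\section{Details and Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}

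\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By scaling, take $\WW=B$. Let $\Al$ be $(\eps,\delta)$-DP, and let $R>0$ satisfy $\|\nu_Q\|-\E\ip{\Al}{\nu_Q}\le R$ for all $Q\in\Pphi$. We build an $O(l^2R)$-accurate estimator.

Consider the pair $Q_\pm$ from the proof of Lemma~\ref{lem:stat}, with means $\pm\nu$. Their excess risks sum to at least $2\|\nu\|(1-\mathrm{TV}(Q_+^n,Q_-^n))\ge\|\nu\|$. Hence $\sigma_n\le8R$. Let $K$ be the closure of the symmetric convex set $\{\nu_Q:Q\in\Pphi\}$. Then $\rad(K)\le r_0:=16\sqrt nR$. For each $v\in K$, the point $-v/2$ lies in the relative interior of $K$, so it is the mean of some $Q_v\in\Pphi$.

Let $\eta=1/(20l^2)$, $r_t=0.8^tr_0$ and $v_0=0$. While $r_t\ge CR/\eta$, for a large absolute constant $C$, perform the following round. Run $\Al$ a total of $l$ times. In each run, fill each of the $n$ slots independently: use an unused real sample with probability $\eta$, a synthetic draw from $Q_{v_t}$ with probability $2\eta$, and $0$ otherwise. Let $w$ be $\texttt{Agg}$ of the outputs, and set $v_{t+1}=\Pi_K(v_t+r_tw/4)$. Output the last $v_t$.

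There are at most $l$ rounds. Draw the slot types for all $l^2$ possible runs in advance, and output $0$ if they call for more than $n$ real samples. By Markov's inequality this has probability at most $1/20$.

\textbf{Privacy:} Given the slot types, each real sample occupies at most one slot of one run. Everything after that run is post-processing.

\textbf{Accuracy:} We may analyze the procedure with an unlimited supply of samples from $Q$. We claim that $\|\nu_Q-v_t\|\le r_t$ for all $t$, except with probability $ln^{-5}$. Assume this holds at time $t$, and put $e=\nu_Q-v_t$.

If $\|e\|\le r_t/2$, the next error is at most $3r_t/4$. Otherwise, note that the slots are i.i.d.\ from a law in $\Pphi$ with mean $\eta e$. So each output $w'$ satisfies
\[
\E\Big\|w'-\frac e{\|e\|}\Big\|^2\le2-\frac{2\E\ip{w'}e}{\|e\|}\le\frac{2R}{\eta\|e\|}\le\frac4C.
\]
For large $C$, Markov's inequality and Lemma~\ref{lem:agg} put $w$ within $1/10$ of $e/\|e\|$, except with probability $n^{-5}$. The next error is then at most $\|e\|-r_t/4+r_t/40\le0.8r_t$. This proves the claim.

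The final error is at most $CR/\eta$. The total failure probability is at most $1/20+ln^{-5}\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Fix $S$ and $j$ with $b=b_j(S)>0$ and $p(S)>0$. Let $\eta=\min\{p(S),\eta_j(S)/8\}$. Suppose that some $(\eps,\delta)$-DP estimator $\MM$ is $(\eta b/8)$-accurate. It suffices to derive a contradiction.

Identify a maximizing subspace $E$ in \eqref{eq:bj} with $\RR^j$. In this proof $B$ is the unit ball of $E$. Write $y_z=\Pi_Ez$, $h=\ln|S|$ and $U=\frac b2B$.

\textbf{Step One: the hard family.} Let
\[
\Lambda(\theta)=\ln\frac1{|S|}\sum_{z\in S}e^{\ip\theta{y_z}},\qquad P_\theta(z)\propto e^{\ip\theta{y_z}}\quad(z\in S).
\]
The convex hull of the $y_z$ contains $bB$. Hence $\nabla^2\Lambda\succ0$ and $\Lambda(\theta)\ge b\|\theta\|-h$. For $\|u\|<b$, the function $\ip\theta u-\Lambda(\theta)$ therefore has a unique maximizer $\theta(u)$. Under $P_{\theta(u)}$, the vector $y_z$ has mean $u$ and covariance $\Sigma(u)=\nabla^2\Lambda(\theta(u))$. The map $u\mapsto\theta(u)$ is smooth and injective, with Jacobian $\Sigma(u)^{-1}$.

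For $u\in U$, comparison with $\theta=0$ gives
\[
0\le\ip{\theta(u)}u-\Lambda(\theta(u))\le h-\tfrac b2\|\theta(u)\|,
\]
so $\|\theta(u)\|\le2h/b$. We now change variables along the gradient of $\Lambda$, a device used in convex geometry by Klartag \cite{Kla06}. It gives $\int_U\det\Sigma(u)^{-1}du\le\vol(\frac{2h}bB)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:jeffreys}
\int_U\det\Sigma(u)^{-1/2}\,du\le h^{j/2}\vol(B).
\end{equation}
Let $Q_u$ draw from $P_{\theta(u)}$ with probability $\eta$ and return $0$ otherwise. Since $\eta\le p(S)$, we have $Q_u\in\Pphi$.

\textbf{Step Two: accuracy forces a large Jacobian.} Let $\MM'=\Pi_U(\Pi_E\MM/\eta)$ and $\Psi(u)=\E_{Z\sim Q_u^n}\MM'(Z)$. The map $\Psi$ is smooth, being a polynomial in the probabilities $P_{\theta(u)}(z)$. For $u\in U$, the error $\|\MM'-u\|$ is at most $b/8$ with probability at least $7/8$, and is always at most $b$. So $\|\Psi(u)-u\|\le b/4$.

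For each $y\in\frac b4B$, the map $u\mapsto y+u-\Psi(u)$ thus sends $U$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(u)=y$. Hence $\Psi(U)\supset\frac b4B$, and the area formula gives
\begin{equation}\label{eq:cover}
\int_U|\det\nabla\Psi(u)|\,du\ge(b/4)^j\vol(B).
\end{equation}

\textbf{Step Three: privacy forces a small Jacobian.} Fix $u\in U$ and let $z\sim P_{\theta(u)}$. The vector $\zeta_z=\Sigma(u)^{-1/2}(y_z-u)$ has mean zero and identity covariance. Let $W_i(z)$ be the output of $\MM'$ when its $i$-th input is $z$ and the others are drawn from $Q_u$. Since $\nabla_\theta P_\theta(z)=P_\theta(z)(y_z-u)$, the product rule and the chain rule give
\[
\nabla\Psi(u)=N\,\Sigma(u)^{-1/2},\qquad N=\eta\sum_{i=1}^n\E\big[W_i(z)\,\zeta_z^\top\big].
\]
For fixed $z$ and any function $g$ with $|g|\le M$ on $U$, apply privacy to the positive and negative parts of $g$. This yields
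\[
\E g(W_i(z))\le\E g(W_i(0))+(e^\eps-1)\E|g(W_i(0))|+2\delta M.
\]
Take $g(y)=\ip{Oy}{\zeta_z}$ for an orthogonal matrix $O$, with $M=\frac b2\|\zeta_z\|$, and average over $z$. The vector $W_i(0)$ is independent of $z$ and has norm at most $b/2$. So the first term vanishes, the second is at most $\eps b$, and the third is at most $\delta b\sqrt j\le\eps b$.

Thus $\tr(ON)\le2\eta\eps nb$ for every orthogonal $O$. Equivalently, the singular values of $N$ sum to at most $2\eta\eps nb$. By the AM--GM inequality,
\[
|\det\nabla\Psi(u)|\le(2\eta\eps nb/j)^j\det\Sigma(u)^{-1/2}.
\]
Integrating and using \eqref{eq:jeffreys} and \eqref{eq:cover}, we obtain $\eta\ge j/(8\eps n\sqrt h)$. Since $h<\log_2|S|$, this gives $\eta>\eta_j(S)/8$, a contradiction.
\end{proof}

\section{Details and Proofs for Section~\ref{sec:alg}: The Black-Box Algorithm}\label{app:alg}
We use two known facts.
\begin{itemize}
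\item For any $\delta'>0$, an adaptive composition of $(\eps_i,\delta_i)$-DP mechanisms with fixed parameters is $\big(\frac12\sum_i\eps_i^2+\sqrt{2\ln(1/\delta')\sum_i\eps_i^2},\ \delta'+\sum_i\delta_i\big)$-DP \cite{KOV15}.
\item Under Assumption~\ref{ass}, every subgradient of $F$ at $w\in\WW$ equals $\E g(x)$ for a measurable selection $g(x)\in\partial_wf(w,x)$ \cite{RW82}.
\end{itemize}
By the second fact and Lemma~\ref{lem:stat}, $F$ is $8\sqrt n\alpha$-Lipschitz on $\WW$.

The constant $C_1$ is chosen in the next proof. Given $C_1$, we take $C_2$ so large that $n>C_2L^8$ implies
\begin{equation}\label{eq:large}
n\ge164l^2,\qquad \eta_0>1/n,\qquad J+1\le l,\qquad C_1^2\le T\le n^2,\qquad A\le n\alpha.
\end{equation}
This is possible because $1/\eta_0\lesssim L^{7/2}$, $\beta\lesssim L^4\alpha$, and $n\eta_0\le2^J<2n\eta_0$.

\begin{proof}[Proof of Proposition~\ref{prop:prox}]
\textbf{Privacy:} The coins are independent of the data. Condition on coins with $V:=\sum_{t,a}4^{-a}\xi_{t,a}\le3l$. Each pair $(t,a)$ with $\xi_{t,a}=1$ triggers at most $2l$ calls to $\MM$. By Lemma~\ref{lem:dilute}, each call is DP with parameters
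\[
\eps_i\le\frac{3\cdot2^{-a}\eps}{20\,l\sqrt L},\qquad \delta_i=\frac{41\delta}{n^5}.
\]
Hence $\sum_i\eps_i^2\le54\eps^2/(400L)$ and $\sum_i\delta_i\le82l^2\delta/n^3\le\delta/(2n^2)$. Compose with $\delta'=\delta/(2n^2)$, for which $\ln(1/\delta')\le3L$. The whole sequence of iterates is then $(\eps,\delta/n^2)$-DP.

\textbf{Accuracy:} In this part, hidden constants do not depend on $C_1$. The variable $V$ is a sum of independent $[0,1]$-valued terms with $\E V=J\le l$. So $\E e^V\le e^{2l}$ and $\PP(V>3l)\le e^{-l}$. We analyze the algorithm without the early stop and add this probability at the end.

Let $H(w)=\frac1m\sum_if(w,x_i)+\frac\lambda2\|w-v\|^2$, and let $\hat u$ minimize $H$ over $\VV$.

\emph{(i) The two minimizers are close.} Choose $g_0\in\partial F(u)$ such that $\ip{g_0+\lambda(u-v)}{w-u}\ge0$ for all $w\in\VV$. Write $g_0=\E g(x)$ with $g(x)\in\partial_wf(u,x)$, and let $\hat g=\frac1m\sum_ig(x_i)$. Strong convexity of $H$ and optimality of $\hat u$ give
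\[
\lambda\|u-\hat u\|^2\le\ip{\hat g+\lambda(u-v)}{u-\hat u}\le\ip{\hat g-g_0}{u-\hat u}.
\]
By Lemma~\ref{lem:stat} and $1/\eta_0\ge n/m$, we get $\E\|u-\hat u\|\le24\alpha\sqrt{n/m}/\lambda\le24\Delta/C_1$.

\emph{(ii) The empirical moments stay small.} Let $\hat\phi_t=\frac1m\sum_i\bphi(\nabla f(w_t,x_i))$ and $\chi(w,x)=\min\{\bphi(\nabla f(w,x)),n^2\}$. Since $m\le n$,
\[
\min\{\hat\phi_t,n\}\le\frac1m\sum_i\chi(w_t,x_i).
\]
Condition on coins with $V\le3l$. Let $w_t'$ be the iterate obtained when $x_i$ is replaced by an independent copy. Then $w_t'$ is independent of $x_i$, so privacy and Assumption~\ref{ass} give
\[
\E\chi(w_t,x_i)\le e^\eps\,\E\chi(w_t',x_i)+n^2\cdot\delta/n^2\le2e+1.
\]
Removing the conditioning, $\E\min\{\hat\phi_t,n\}\le2e+1+ne^{-l}\le8$.

\emph{(iii) The iterates approach $\hat u$.} Let $g_t=G_t+\lambda(w_t-v)$. Let $\E_t$ denote expectation given the data and the randomness of steps before $t$. We claim that
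\begin{equation}\label{eq:step}
\frac\lambda2\|w_t-\hat u\|^2\le\ip{\E_tg_t}{w_t-\hat u}+O\big(\alpha\Delta(1/\eta_0+\min\{\hat\phi_t,n\})\big).
\end{equation}
If $\hat\phi_t\le n$, the left side is at most $H(w_t)-H(\hat u)\le\ip{\nabla H(w_t)}{w_t-\hat u}$. The claim then follows from the bias bound in Lemma~\ref{lem:multi} and $\|w_t-\hat u\|\le2\Delta$. If $\hat\phi_t>n$, the left side is at most $2A\Delta$, and the inner product is at least $-2\Delta(48n\alpha+A)$. The claim then follows from $A\le n\alpha$.

The usual inequality for projected gradient steps is
\[
\sum_{t=1}^T\ip{g_t}{w_t-\hat u}\le\frac{\Delta^2}{2\tau}+\frac\tau2\sum_{t=1}^T\|g_t\|^2.
\]
By Lemma~\ref{lem:multi} and \eqref{eq:large}, $\E\|g_t\|^2\lesssim T\beta^2+A^2\lesssim T\beta^2$. So the right side has expectation $O(T\beta\Delta)$. Average \eqref{eq:step} over $t$, take expectations, and use (ii) and Jensen's inequality. This gives $\lambda\E\|\bar w-\hat u\|^2\lesssim\beta\Delta$, that is, $\E\|\bar w-\hat u\|^2\lesssim\Delta^2/C_1$.

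Together with (i), a large enough $C_1$ ensures $\E\|\bar w-u\|\le\Delta/60$. The failure probability is then at most $1/5+e^{-l}\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\rho=8\sqrt n\alpha$ be the Lipschitz bound for $F$, and let $w^*$ be a minimizer. Every point of $\WW$ has excess loss at most $\rho D$. In the strongly convex case, $\frac\mu2\|w-w^*\|^2\le\rho\|w-w^*\|$ on $\WW$. So $D\le4\rho/\mu$ and $\rho D\le256n\alpha^2/\mu$. These bounds settle the case $n\le C_2L^8$, in which the output is $v_0$. Assume now that $n>C_2L^8$.

\textbf{Privacy:} Each sample enters at most one run of \texttt{Prox}. The claim follows from Proposition~\ref{prop:prox} and post-processing.

\textbf{Excess risk:} Let $\Delta_s=2^{-s}D$, and let $\VV_s$ and $u_s$ be the set and the minimizer of phase $s$. By Proposition~\ref{prop:prox} and Lemma~\ref{lem:agg}, with probability at least $1-ln^{-5}$ we have $\|v_{s+1}-u_s\|\le\Delta_s/4$ for all $s<l$. The complementary event contributes at most $ln^{-5}\rho D$, which is within both claimed bounds.

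On the good event, $u_s\in\VV_{s+1}$. Also, by the definition of $u_s$,
\begin{equation}\label{eq:loc}
F(u_s)\le F(y)+A\Delta_s/2\qquad\text{for all }y\in\VV_s.
\end{equation}
Suppose $w^*\in\VV_s$ for some $s<l$. Applying \eqref{eq:loc} successively with $y=w^*,u_s,u_{s+1},\dots$ gives
\begin{equation}\label{eq:final}
F(v_l)-F^*\le A\Delta_s+2^{-l}\rho D.
\end{equation}
The last term is within both claimed bounds. Taking $s=0$ proves the convex case, since $A\lesssim L^4\alpha$.

Now let $F$ be $\mu$-strongly convex. If $w^*\in\VV_s$ and $\Delta_s\ge16A/\mu$, then \eqref{eq:loc} gives $\|u_s-w^*\|^2\le A\Delta_s/\mu\le\Delta_s^2/16$. Hence $w^*\in\VV_{s+1}$. So $w^*\in\VV_s$ for the first $s$ with $\Delta_s<16A/\mu$. This $s$ is less than $l$, because $D\le32\sqrt n\alpha/\mu$. In \eqref{eq:final} we then have $A\Delta_s\le16A^2/\mu\lesssim L^8\alpha^2/\mu$.

\textbf{Complexity:} There are $l^2T\le l^2n^2$ steps. Each uses $m$ subgradients, one projection onto some $\VV_s$, and at most $Jl$ calls to $\MM$. Finally, $l^4\lesssim n$.
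\end{proof}

\section{Details and Proofs for Section~\ref{sec:est}: The Estimator}\label{app:est}

\subsection{The Decomposition}
We use the following classical facts, for which see \cite{Pis89}. Here $Z^\circ$ is the polar of $Z$.
\begin{enumerate}
\item[(F1)] ($MM^*$ estimate.) For every symmetric convex body $Z\subset\RR^{d'}$ there is a positive definite $P$ with $\omega(P^{-1}Z)\,\omega(PZ^\circ)\lesssim d'\ln(2d')$.
\item[(F2)] (Low $M^*$ estimate.) Every symmetric convex body $Z\subset\RR^{2j}$ has a $j$-dimensional central section of radius $\lesssim\omega(Z)/\sqrt j$.
\item[(F3)] For linear $P$, $\omega(PY)\le\|P\|_{\rm op}\,\omega(Y)$. For finite $Y$, $\omega(Y)\le\rad(Y)\sqrt{2\ln|Y|}$. If the points of $Y$ are at mutual distance at least $s$, then $\omega(Y)\gtrsim s\sqrt{\ln|Y|}$ (Sudakov's inequality).
\end{enumerate}

The next lemma is a variant of a standard step in the Milman--Pisier comparison of Gaussian width with volumes of projections \cite{Pis89}.

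\begin{lemma}\label{lem:width}
Let $V\subset\RR^d$ be a subspace of dimension $d'$, let $S$ be finite and symmetric, and let $j\le d'$. There is a subspace $E\subset V$ of codimension at most $2j$ in $V$ with $\omega(\Pi_ES)\lesssim d'L_d\,b_j(S)/\sqrt j$.
\end{lemma}
\begin{proof}
Let $Z=\conv\Pi_VS$. If $\dim\spn Z\le2j$, take $E=V\cap Z^\perp$. Otherwise apply (F1) inside $\spn Z$. Let $E_1$ be spanned by the top $2j$ eigenvectors of $P$, and let $a$ be the smallest of the corresponding eigenvalues. Put $E=V\cap E_1^\perp$. By (F3),
\[
\omega(\Pi_EZ)\le a\,\omega(P^{-1}Z),\qquad \omega(Z^\circ\cap E_1)\le a^{-1}\omega(PZ^\circ).
\]
By (F2), there is a $j$-dimensional $E_2\subset E_1$ with $r:=\rad(Z^\circ\cap E_2)\lesssim\omega(PZ^\circ)/(a\sqrt j)$. Every unit vector $u\in E_2$ has $\max_{z\in S}\ip uz\ge1/r$, so $b_j(S)\ge1/r$. Hence $a\lesssim b_j(S)\,\omega(PZ^\circ)/\sqrt j$. Substitute this into the first inequality and use (F1).
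\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $V$ be a subspace of dimension $d'\ge1$. Set $j=\max\{1,\lfloor d'/(8L_d)\rfloor\}$, so that $d'\le16L_dj$. Let $\mathcal H$ be the set of powers of two in $[1,d']$; it has at most $L_d$ elements. For $h\in\mathcal H$ and a large absolute constant $C$, put
\[
s_h=CL_d^2\sqrt{j/h}\ \,b_{j,\,3L_dh}(\mathcal Z).
\]

\textbf{Step One:} \emph{There is a subspace $E\subset V$ with $\dim E\ge d'/2$ such that, for each $h\in\mathcal H$, the set $\Pi_E\mathcal Z$ has an $s_h$-net in $E$ of at most $2^h$ points. For $h=1$ the net can be taken to be $\{0\}$.}

If $d'<8L_d$, then $j=1$ and $s_h\ge b_{1,1}(\mathcal Z)=\rad(\mathcal Z)$. So $E=V$ and the net $\{0\}$ work for every $h$.

Otherwise fix $h\in\mathcal H$. Let $\mathcal C$ be the compact convex set of symmetric operators $P$ on $V$ with $0\preceq P\preceq I$ and $\tr(I-P)\le2j$. For nonempty $S\subset\mathcal Z$ with $|S|\le2^h$, define the compact convex set
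\[
\mathcal C_S=\big\{P\in\mathcal C:\ \omega(P\,\Pi_VS)\le C'L_d^2\sqrt j\ b_{j,3L_dh}(\mathcal Z)\big\},
\]
where $C'$ is an absolute constant. Take any $d^2+1$ such sets $S$. Their symmetrized union has at most $4d^22^h\le2^{3L_dh}$ points. For large $C'$, Lemma~\ref{lem:width} applied to this union gives an orthogonal projection that lies in all $d^2+1$ sets $\mathcal C_S$. Since $\mathcal C$ has dimension at most $d^2$, Helly's theorem gives one $P$ that lies in every $\mathcal C_S$.

Let $E_h$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. It has codimension at most $4j$ in $V$, and $\|\Pi_{E_h}y\|\le2\|Py\|$ for $y\in V$. For $C$ large compared with $C'$, Sudakov's inequality shows that $\Pi_{E_h}\mathcal Z$ cannot contain $2^h$ points at mutual distance greater than $s_h$. A maximal separated subset is therefore a net of the required size. For $h=1$ the set has diameter at most $s_1$, so by symmetry $\{0\}$ is a net.

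Finally, $E=\bigcap_hE_h$ has codimension at most $4jL_d\le d'/2$. Projecting the nets onto $E$ completes this step.

\textbf{Step Two: chaining.} Let $\pi_h(z)$ be a nearest point to $\Pi_Ez$ in the net for $h$, so that $\pi_1=0$. With $\bar h=\max\mathcal H>d'/2$,
\[
\Pi_Ez=\sum_{h\in\mathcal H,\ h\ge2}\big(\pi_h(z)-\pi_{h/2}(z)\big)+\big(\Pi_Ez-\pi_{\bar h}(z)\big).
\]
Since $s_{h/2}\le\sqrt2s_h$, the term indexed by $h$ has norm at most $3s_h$. It takes at most $4^h$ values, so its range together with $0$ has width $\lesssim s_h\sqrt h$. The last term lies in a ball of radius $s_{\bar h}$ in $E$, which has width at most $s_{\bar h}\sqrt{2\bar h}$. All terms lie in $E$, and $\dim E\le16L_dj$. So the terms satisfy the three required bounds, with the pairs $(j,3L_dh)$ and $(j,3L_d\bar h)$ respectively.

\textbf{Step Three: iteration.} Start with $V=\RR^d$, and repeat on $V\cap E^\perp$ until nothing is left. There are at most $L_d$ rounds, and each gives at most $L_d$ maps.
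\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimator}}
For $a=0,\dots,\lceil\log_2n\rceil$, let $\mathcal Z_a=\{z:2^{a-1}<\bphi(z)\le2^a\}$. These sets are symmetric, and they are bounded by \eqref{eq:sigma}. Apply Proposition~\ref{prop:split} to each nonempty one, and extend each map $\psi$ by zero outside its shell. Let $N\lesssim L_d^2\ln n$ be the total number of maps.

For a map $\psi$ of shell $a$, with $Y,j,h,b$ as in the proposition, let
\[
y_\psi=\frac1n\sum_{i=1}^n\psi(z_i),\qquad
\tau_\psi=\frac{C\sqrt{NL}\,\rad(Y)}{\eps n},\qquad
K_\psi=128\cdot2^{-a}\,\overline{\conv}\,Y.
\]
Let $g_\psi$ be independent standard Gaussian vectors in the respective spaces $\spn Y$. The estimator outputs $\sum_\psi\hat y_\psi$, where $\hat y_\psi=\Pi_{K_\psi}(y_\psi+\tau_\psi g_\psi)$.

\textbf{Privacy:} Discard maps that are identically zero. The concatenation of the vectors $y_\psi/\tau_\psi$ has sensitivity at most $2\eps/(C\sqrt L)$. For large $C$, the estimator is a post-processing of an $(\eps,\delta)$-DP Gaussian mechanism.

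\textbf{Accuracy:} The sum $\sum_\psi y_\psi$ is the empirical mean after samples outside all shells are replaced by zero. The law of the modified samples is in $\Pphi$. By \eqref{eq:split}, its mean is within $2\sigma_n$ of $\nu_Q$. So Lemma~\ref{lem:stat} gives $\E\|\sum_\psi y_\psi-\nu_Q\|\le8\sigma_n$.

With probability at least $31/32$, we have $\frac1n\sum_i\bphi(z_i)\le64$. Fix such a data set. At most $128\cdot2^{-a}n$ samples lie in shell $a$, so $y_\psi\in K_\psi$. The projection inequality then gives $\|\hat y_\psi-y_\psi\|^2\le\tau_\psi\ip{g_\psi}{\hat y_\psi-y_\psi}$. Bound the right side either by Cauchy--Schwarz or by a supremum over $K_\psi$. This yields
\[
\E\|\hat y_\psi-y_\psi\|\le\min\Big\{\tau_\psi\sqrt{\dim\spn Y},\ \sqrt{\tau_\psi\,\omega(K_\psi)}\Big\}
=\widetilde O\Big(b\min\big\{\eta,\sqrt{2^{-a}\eta}\big\}\Big),\qquad \eta=\frac j{\eps n\sqrt h}.
\]
Every $S\subset\mathcal Z_a$ with $|S|\le2^h$ has $\eta_j(S)\ge\eta$ and $p(S)\ge2^{-a}$. Since $b$ is the supremum of $b_j(S)$ over such $S$, the last bound is $\widetilde O(\sG^+)$. Summing over the $N$ maps and applying Markov's inequality gives error $\widetilde O(\sigma_n+\sG^+)$ with probability at least $7/8$. \qed

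\subsection{The Entries of Table~\ref{tab}}
Let $\gamma=1-1/k\in[1/2,1)$ and $h=\log_2|S|$. A $j$-dimensional projection of $\conv S$ contains a ball of radius $b_j(S)$, so $\sqrt j\,b_j(S)\lesssim\omega(S)$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma_k(K)\lesssim d^{\gamma-1/2}\sup_{S\subset K}\ \omega(S)\,h^{-\gamma/2}.
\end{equation}

\textbf{The $\ell_q$ ball, $1\le q\le2$.} Let $s=\min\{\lceil h\rceil,d\}$. The $s$ largest coordinates of $z\in K$ have $\ell_1$ norm at most $s^{1-1/q}$. The remaining coordinates have Euclidean norm at most $s^{1/2-1/q}$, and there are none if $s=d$. So $\omega(S)\lesssim s^{1-1/q}\sqrt{L_d}$, and \eqref{eq:gamma} gives
\[
\Gamma_k=\widetilde O\big(\max\{d^{1/2-1/k},\ d^{1-1/q-1/(2k)}\}\big).
\]
The first term is attained, up to logarithms, by the signed standard basis vectors with $j=d$, for which $b_d=d^{-1/2}$. The second is attained by $S=d^{-1/q}\{\pm1\}^d$ with $j=\lceil d/2\rceil$. Indeed, Kashin's theorem \cite{Pis89} gives a subspace of this dimension on which $\|u\|_1\gtrsim\sqrt d\|u\|$, so $b_j(S)\gtrsim d^{1/2-1/q}$.

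\textbf{The nuclear ball.} A $\sqrt d\times\sqrt d$ Gaussian matrix has expected operator norm $O(d^{1/4})$. So $\omega(S)\lesssim\min\{\sqrt h,d^{1/4}\}$, and \eqref{eq:gamma} gives $\Gamma_k\lesssim d^{(3\gamma-1)/4}=d^{1/2-3/(4k)}$.

For the matching bound, let $S$ consist of the matrices $xy^\top$ with $x,y$ in a symmetric $\frac14$-net of the unit sphere of size $2^{O(\sqrt d)}$. Then $h\lesssim\sqrt d$. For every matrix $U$, we have $\max_{z\in S}\ip Uz\ge\frac12\|U\|_{\rm op}\ge\frac12d^{-1/4}\|U\|$. Hence $b_d(S)\ge\frac12d^{-1/4}$ and $\Gamma_k\gtrsim d^{-1/4}(d^{3/4})^\gamma$. \qed

\end{document}
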